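\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsfonts,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Unlabeled Sensing Using Power Sums Beyond Generic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{unlabeled sensing, power sums, birational morphism, monodromy, random matrices}

\begin{document}

\begin{abstract}
In unlabeled sensing one seeks $\xi\in\CC^n$ from a matrix $A$ and the unordered entries of $A\xi$. Liang, Lu, Tsakiris and Zhi proved that the first $n+1$ power sums of these entries determine a generic $\xi$ when $A$ is generic. We prove that any $n+1$ power sums with coprime exponents do so for every full-rank matrix with at most one coloop, once at most $2n$ of its rows are rescaled generically. The condition on coloops is necessary. A special case of our theorem is the weighted recovery conjecture of Mel\'anov\'a, Sturmfels and Winter. Without rescaling, we obtain recovery with probability $1-O(m^{-1/2})$ from $m$ independent rows with an arbitrary spanning distribution. We also show that the square system has the full symmetric group on its $n!$ solutions as monodromy group.
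\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Let $A\in\CC^{m\times n}$ have rank $n\geqslant1$, and let $y^*$ list the entries of $A\xi$ in an unknown order. The \emph{unlabeled sensing problem} \cite{UHV} is to find $\xi$ from $A$ and $y^*$. Song, Choi and Shi \cite{SCS} removed the unknown order by means of the power sums $p_k(y)=\sum_iy_i^k$. For every $r$, the vector $\xi$ solves
\[
Q_r=\{p_k(Ax)=p_k(y^*):k=1,\dots,r\}.
\]
For generic $A$, Tsakiris et al.\ \cite{TPC} showed that $Q_n$ has at most $n!$ solutions. Liang, Lu, Tsakiris and Zhi \cite[Theorem 1]{LLTZ24}, \cite{LLTZ23} then proved that for $m>n$ the morphism
\begin{equation}\label{eq:old}
(A,\xi)\mapsto(A,p_1(A\xi),\dots,p_{n+1}(A\xi))
\end{equation}
is birational onto its image. So $Q_{n+1}$ has only one solution when $A$ and $\xi$ are generic, as was observed experimentally in \cite{SCS}.

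This theorem has two limitations. First, it needs all $mn$ entries of $A$ to be generic. It gives no information on matrices with a prescribed zero pattern, on matrices with prescribed row directions, or on random matrices with discrete entries. Second, the exponents must be $1,\dots,n+1$.

Other exponents have been studied in the absence of a matrix. Mel\'anov\'a, Sturmfels and Winter \cite[Conjectures 6 and 7]{MSW} conjectured that $n+1$ weighted sums $\sum_{i=1}^nw_ix_i^k$, with $w_i>0$ and coprime exponents, determine a generic $x\in\CC^n$ up to the permutations preserving $w$. For equal weights this is the question whether $n+1$ power sums generate the field of symmetric functions, which was settled by Dvornicich and Zannier \cite{DZ}; see also \cite[Section 1]{CSS}. We know of no earlier proof for arbitrary weights.

\begin{example}\label{ex:intro}
Let $Ax=(x_1,ax_1,x_2,bx_2)$ with $a,b>0$. Half of the entries of $A$ are zero, so the results on generic matrices do not apply. Put
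\[
\alpha=\frac{1+a^2}{(1+a)^2},\qquad\beta=\frac{1+b^2}{(1+b)^2},
\]
and define coordinates $s,t$ by $(1+a)x_1=\beta s+t$ and $(1+b)x_2=\alpha s-t$. Then
\[
p_1(Ax)=(\alpha+\beta)s,\qquad p_2(Ax)=(\alpha+\beta)(\alpha\beta s^2+t^2),
\]
so the solutions of $Q_2$ are $(s,\pm t)$. The part of $p_3(Ax)$ that is odd in $t$ is
\[
\tfrac32(\alpha-\beta)\,t\,\bigl(t^2+(\alpha+\beta-3\alpha\beta)s^2\bigr).
\]
Hence $Q_3$ determines a generic $\xi$ exactly when $\alpha\neq\beta$, that is, when $b\notin\{a,1/a\}$. Recovery fails for $a=b=1$, and a change in the lengths of the rows restores it.
\end{example}

We show that this is the general behavior. Fix a finite set $D$ of positive integers and weights $w\in\RR_{>0}^m$, and put
\[
\gamma(t)=(t^k)_{k\in D},\qquad P(y)=\sum_{i=1}^mw_i\gamma(y_i),\qquad f_A(x)=P(Ax).
\]
The system $Q_{n+1}$ corresponds to $D=[n+1]:=\{1,\dots,n+1\}$ and $w=\mathbf 1:=(1,\dots,1)$. Call $D$ \emph{admissible} if $|D|\geqslant n+1$ and $\gcd D=1$. A polynomial map $f$ on $\CC^n$ has \emph{degree} $N$ if $f^{-1}(f(\xi))$ has exactly $N$ points for generic $\xi$. Degree one means that $f$ is birational onto its image.

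An index $i$ is a \emph{coloop} of $A$ if deleting row $i$ lowers the rank. For $J\subseteq[m]$, let $A_J$ be the submatrix with rows in $J$. Let $\TT_J$ be the group of invertible diagonal $m\times m$ matrices $g$ with $g_i=1$ for $i\notin J$, and let $\TT=\TT_{[m]}$.

\begin{theorem}\label{thm:main}
Let $D$ be admissible, let $w\in\RR^m_{>0}$, and let $A\in\CC^{m\times n}$ be any matrix of rank $n$. Let $G\subseteq\Sigma_m$ be the group of permutations that preserve $w$ and move only coloops of $A$. Choose any $J\subseteq[m]$ such that $A_J$ has rank $n$ and the same coloops as $A$. Then for generic $g\in\TT_J$ the map $f_{gA}$ has degree $|G|$, and for generic $\xi$
\[
f_{gA}(x)=f_{gA}(\xi)\iff gAx\in G\cdot gA\xi .
\]
In particular, for $w=\mathbf 1$ the map $f_{gA}$ is birational onto its image if and only if $A$ has at most one coloop.
\end{theorem}

\begin{remark}\label{rem:main}
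One can always take $|J|\leqslant2n$. Start with $n$ rows forming a basis, and for each of them that is not a coloop add one row that can replace it in this basis. If $A$ has $n+1$ rows any $n$ of which are independent, these rows may serve as $J$. Thus the number of generic parameters does not grow with $m$. Since positive real points are Zariski dense, $g$ can be taken positive and arbitrarily close to the identity.

For $m>n$ a generic matrix has no coloop. By Theorem \ref{thm:main}, the constructible set of matrices $A$ for which $f_A$ has degree one is then dense. This recovers the birationality of \eqref{eq:old} and extends it to every admissible $D$.
\end{remark}

When $A$ is the identity matrix, every index is a coloop and $g$ is only a change of coordinates. We obtain \cite[Conjecture 7]{MSW}.

\begin{corollary}\label{cor:msw}
Let $D$ be admissible and $w\in\RR^n_{>0}$. The fiber of $x\mapsto\sum_{i=1}^nw_i\gamma(x_i)$ through a generic point is its orbit under the permutations preserving $w$.
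\end{corollary}

For random matrices no rescaling is needed, and the distribution need not be continuous.

\begin{theorem}\label{thm:random}
Let $D$ be admissible and $w=\mathbf 1$. Let $\mu$ be any Borel probability measure on $\CC^n$ that is not concentrated on a proper linear subspace. There is a constant $C=C(\mu,D)$ such that, if $A$ has $m$ independent rows with law $\mu$, then
\[
\Pr(f_A\text{ is birational onto its image})\geqslant1-C/\sqrt m .
\]
\end{theorem}

This covers random sign matrices and random $0/1$ matrices, and the rate $m^{-1/2}$ cannot be improved in general. The statement is about empirical moments. The moments of $\mu$ itself often fail to identify $\xi$, as discussed in \cite{BSS}.

Our last theorem explains why the choice of the last equation matters so little.

\begin{theorem}\label{thm:galois}
Let $D=[n]$ and $w=\mathbf 1$, and let $A$ have rank $n$ and at most one coloop. For generic $g\in\TT$, the map $f_{gA}:\CC^n\to\CC^n$ is finite of degree $n!$ and its monodromy group is $\Sigma_{n!}$. Consequently $(f_{gA},h)$ is birational onto its image for every $h\in\CC[x]$ outside $\CC[p_1(gAx),\dots,p_n(gAx)]$.
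\end{theorem}

The proof in \cite{LLTZ24,LLTZ23} uses a resultant. It depends on $p_1(Ax),\dots,p_n(Ax)$ being a regular sequence, and on $p_1,\dots,p_{n+1}$ generating the symmetric polynomials in $n+1$ variables. Neither fact is available for general exponents. We instead compare tangent hyperplanes at two points with the same image. This idea goes back to the work of Lie and Wirtinger on translation manifolds (see \cite{Little}), and differentiating a hypothetical second solution is also the approach of Dvornicich and Zannier. Rescaling the rows lets us vary the hyperplane freely, and reduces the problem to linear relations among roots of univariate polynomials. We treat those by the classical monodromy method \cite{Harris}, used as in the trace test \cite{LRS}. Related monodromy groups are computed in \cite{Entin,EL}. Our passage from $A_J$ to $A$ is modeled on the step in \cite{LLTZ24,LLTZ23} that sets the surplus rows to zero. Here we must also prevent solutions from escaping to infinity.

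\paragraph*{\textbf{Structure of the paper}}
Section \ref{sec:proof} proves Theorem \ref{thm:main}, together with a version for nonlinear varieties. Sections \ref{sec:random} and \ref{sec:square} prove Theorems \ref{thm:random} and \ref{thm:galois}. Section \ref{sec:examples} tests the hypotheses on examples.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We identify $\TT$ with $(\CC^\times)^m$, and we multiply and divide vectors coordinatewise. The rows of $A$ are viewed as linear forms $\ell_1,\dots,\ell_m$. Zero rows affect neither $f_A$ nor the coloops, so we delete them in this section and in Section \ref{sec:square}. Orthogonal complements refer to the standard bilinear form.

We use two standard facts on complex varieties.
\begin{itemize}
\item In an algebraic family of polynomial maps, those of a given degree form a constructible set. Over an irreducible base, the degree, finite or infinite, is constant on a dense open set.
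\item Let $F$ be a morphism on an irreducible variety, which is an immersion at some smooth point. Then the closure of its image has a smooth dense open subset $H^\circ$ over which $F$ is a finite unramified covering. After shrinking $H^\circ$, its preimage avoids any given proper closed subset.
\end{itemize}

The proof has three steps. We prove a rigidity statement for roots of univariate polynomials, deduce the theorem for $J=[m]$, and then pass to general $J$.

\subsection{Sums of roots are rigid}\label{sec:rigid}

Here we assume only that $r:=|D|\geqslant2$ and $\gcd D=1$. For $\lambda\in\CC^D$ put
\[
\psi_\lambda(t)=\sum_{k\in D}\lambda_kt^k .
\]
Let $k_0=\min D$, let $e$ be the greatest common divisor of the differences of elements of $D$, and let $Z$ be the group of $e$-th roots of unity. Since $\gcd(k_0,e)=1$, the map $\chi(\zeta)=\zeta^{k_0}$ is an automorphism of $Z$. For $\zeta\in Z$ we have
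\[
\gamma(\zeta t)=\chi(\zeta)\gamma(t),\qquad\psi_\lambda(\zeta t)=\chi(\zeta)\psi_\lambda(t).
\]
Moreover, for $t,t'\neq0$,
\begin{equation}\label{eq:prop}
\gamma(t)\text{ and }\gamma(t')\text{ are proportional}\iff t'\in Zt .
\end{equation}
For $c\in\CC$ define
\[
\widetilde\Delta_c=\{(\lambda,\tau):\lambda\neq0,\ \tau\neq0,\ \psi_\lambda(\tau)=c,\ \psi'_\lambda(\tau)=0\},
\]
and let $\Delta_c\subseteq\CC^D$ be the closure of its projection.

\begin{lemma}\label{lem:disc}
The set $\Delta_c$ is empty if $c=0$ and $r=2$, and is an irreducible hypersurface otherwise. In the latter case, let $S\subset\CC$ be a finite set containing $c$. Then there is $(\lambda,\tau)\in\widetilde\Delta_c$ such that all $\lambda_k\neq0$, $\psi''_\lambda(\tau)\neq0$, and every $\tau'\neq0$ with $\psi_\lambda'(\tau')=0$ and $\psi_\lambda(\tau')\in S$ lies in $Z\tau$.
\end{lemma}

\begin{proof}
The substitution $\nu_k=\lambda_k\tau^k$ identifies $\widetilde\Delta_c$ with
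\[
\CC^\times\times\Bigl\{\nu\neq0:\sum\nu_k=c,\ \sum k\nu_k=0\Bigr\}.
\]
This is empty if $c=0$ and $r=2$. Otherwise it is smooth and irreducible of dimension $r-1$. The projection to $\lambda$ has finite fibers, which proves the first assertion.

On $\widetilde\Delta_c$ we have $\tau^2\psi''_\lambda(\tau)=\sum k^2\nu_k$. Consider this linear form and the coordinate forms $\nu_k$. If $r\geqslant3$, none of them is in the span of $\sum\nu_k$ and $\sum k\nu_k$. If $r=2$, none is proportional to $\sum k\nu_k$. In both cases they are all nonzero at a generic point of $\widetilde\Delta_c$.

Differentiating $\psi_\lambda(\tau')=c'$ gives $\sum_k(\tau')^k\,d\lambda_k=0$ on $\widetilde\Delta_{c'}$. Hence, for generic $\lambda\in\Delta_{c'}$ and every $(\lambda,\tau')\in\widetilde\Delta_{c'}$, the tangent hyperplane of $\Delta_{c'}$ at $\lambda$ is $\gamma(\tau')^\perp$. Now let $(\lambda,\tau)\in\widetilde\Delta_c$ be generic, and suppose $(\lambda,\tau')\in\widetilde\Delta_{c'}$ with $c'\in S$. Then $\Delta_{c'}=\Delta_c$, so $\gamma(\tau')^\perp=\gamma(\tau)^\perp$. By \eqref{eq:prop}, $\tau'\in Z\tau$.
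\end{proof}

\begin{lemma}\label{lem:rigid}
Let $y,z:U\to\TT$ be holomorphic on an open ball $U\subset\CC^D$, and let $c_1,\dots,c_m$ be constants. Suppose that for all $\lambda\in U$
\[
P(y(\lambda))=P(z(\lambda)),\qquad\psi_\lambda(y_i(\lambda))=\psi_\lambda(z_i(\lambda))=c_i\quad(i\in[m]),
\]
and that no ratio $y_i/y_j$ with $i\neq j$ is identically equal to an element of $Z$. Then there is $\sigma\in\Sigma_m$ with $z_i=y_{\sigma(i)}$ and $w_i=w_{\sigma(i)}$ for all $i$.
\end{lemma}

\begin{proof}
Put $S=\bigcup_iZc_i$. Let $V$ be the set of $\lambda\in(\CC^\times)^D$ for which all nonzero roots of the polynomials $\psi_\lambda-c$, $c\in S$, are simple. It is Zariski open, and nonempty by Lemma \ref{lem:disc}. These nonzero roots form a finite covering of $V$.

Fix a base point in $U\cap V$. Let $\cR_c$ be the set of germs at this point of nonzero roots of $\psi_\lambda-c$, and let $\cR=\bigsqcup_{c\in S}\cR_c$. Then $y_i,z_i\in\cR_{c_i}$. The group $Z$ acts freely on $\cR$. The monodromy group $M$ of the covering commutes with $Z$ and preserves each $\cR_c$. Call $(\rho,\rho')\in\cR_c^2$ a \emph{separated pair} if $\rho'\notin Z\rho$.

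\begin{itemize}
\item \emph{For every separated pair, $M$ contains the permutation that exchanges $\zeta\rho$ with $\zeta\rho'$ for all $\zeta\in Z$ and fixes everything else.}

If $c=0$ and $r=2$, then $\cR_c$ is a single $Z$-orbit and there is nothing to prove. Otherwise take $(\lambda,\tau)$ from Lemma \ref{lem:disc} and consider $\psi_\lambda(t)+\eps t^{k_0}$. It takes the value $c$ at $t\neq0$ when $\eps=(c-\psi_\lambda(t))/t^{k_0}$, and the right side has a zero of order exactly two at $\tau$. So for small $\eps\neq0$ there are two simple roots near $\tau$, and they are exchanged when $\eps$ circles $0$. They form a separated pair, because their ratio is close to $1$. Their $Z$-multiples are exchanged in the same way. All remaining nonzero roots are simple at $\eps=0$ and are therefore fixed. This proves the assertion for one separated pair in $\cR_c^2$.

By \eqref{eq:prop}, the variety
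\[
\{(\lambda,t,t'):t,t'\neq0,\ t'\notin Zt,\ \psi_\lambda(t)=\psi_\lambda(t')=c\}
\]
is a bundle of affine spaces over an irreducible base. Its part over $V$ is therefore connected. So $M$ is transitive on the separated pairs in $\cR_c^2$, and the assertion follows by conjugation.

\item \emph{The following function on $\cR$ is zero:}
\[
a(\rho)=\sum_{i=1}^m\sum_{\zeta\in Z}w_i\chi(\zeta)\bigl([y_i=\zeta\rho]-[z_i=\zeta\rho]\bigr).
\]
Here a bracket is $1$ if the equality of germs holds and $0$ otherwise. We have
\begin{equation}\label{eq:a}
a(\zeta\rho)=\chi(\zeta)^{-1}a(\rho),\qquad\sum_{\rho\in\cR}a(\rho)\gamma(\rho)=0,\qquad\sum_{\rho\in\cR_c}a(\rho)=0 .
\end{equation}
The first identity follows from the definition. The sum in the second equals $e(P(y)-P(z))$. The third holds because $\zeta^{-1}y_i\in\cR_c$ if and only if $\zeta^{-1}z_i\in\cR_c$.

Let $(\rho,\rho')$ be a separated pair. Continue the second identity analytically along a loop inducing the exchange above, and subtract. We get
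\[
e\,(a(\rho)-a(\rho'))(\gamma(\rho)-\gamma(\rho'))=0,
\]
so $a(\rho)=a(\rho')$.

If $c\neq0$ or $e=1$, any two distinct elements of $\cR_c$ are separated. Then $a$ is constant on $\cR_c$, and it vanishes there by the third identity. It remains to treat $\cR_0$ when $0\in S$ and $e>1$. If $\cR_0$ has at least two orbits, then $a(\rho)=a(\rho')=a(\zeta\rho)$ for $\rho'\notin Z\rho$ and all $\zeta$, and the first identity gives $a(\rho)=0$. If $\cR_0=Z\rho$, the second identity has become $e\,a(\rho)\gamma(\rho)=0$. Thus $a=0$.
\end{itemize}

By hypothesis the orbits $Zy_1,\dots,Zy_m$ are distinct. So $a(y_j)=0$ reads
\[
w_j=\sum_{(i,\zeta):\,z_i=\zeta y_j}w_i\chi(\zeta).
\]
Each of these $m$ orbits therefore contains $z_i$ for at least one index $i$, and hence for exactly one. If $z_i=\zeta y_j$, then $w_j=w_i\chi(\zeta)$. The weights are positive, so $\chi(\zeta)=1$. Hence $\zeta=1$ and $w_i=w_j$.
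\end{proof}

\subsection{The power sums determine the unordered data}\label{sec:data}

Let $X\subseteq\CC^m$ be an irreducible closed subvariety of dimension $n\geqslant1$ that lies in no coordinate hyperplane. Assume for the moment only that $r\geqslant\max(n,2)$ and $\gcd D=1$. Define
\begin{equation}\label{eq:F}
F:\TT\times X\to\TT\times\CC^D,\qquad(g,u)\mapsto(g,P(gu)).
\end{equation}
Let $X^\circ$ be the set of smooth points of $X$ with no zero coordinate. For $u\in X^\circ$ put $E_u=u^{-1}T_uX\subseteq\CC^m$. With $y=gu$, the derivative of $P(gu)$ with respect to $u$ becomes
\[
\Lambda_y:E_u\to\CC^D,\qquad\eta\mapsto\Bigl(k\sum_iw_iy_i^k\eta_i\Bigr)_{k\in D}.
\]
We use the pairing $\langle\lambda,p\rangle=\sum_k\lambda_kp_k/k$ on $\CC^D$, so that
\begin{equation}\label{eq:pair}
\langle\lambda,\Lambda_y\eta\rangle=\sum_iw_i\psi_\lambda(y_i)\eta_i .
\end{equation}
Write $(g,p)$ for the coordinates on $\TT\times\CC^D$. For $\lambda\in\CC^D$ and $c\in\CC^m$, consider the one-form
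\[
\omega_{\lambda,c}=\langle\lambda,dp\rangle-\sum_iw_ic_i\frac{dg_i}{g_i}.
\]
Its pullback is
\[
F^*\omega_{\lambda,c}=\sum_iw_i(\psi_\lambda(y_i)-c_i)\frac{dg_i}{g_i}+\sum_iw_i\psi_\lambda(y_i)\frac{du_i}{u_i}.
\]
Hence, at $(g,u)\in\TT\times X^\circ$,
\begin{equation}\label{eq:conormal}
\omega_{\lambda,c}\text{ vanishes on the image of }dF\iff wc\in E_u^\perp\text{ and }\psi_\lambda(y_i)=c_i\text{ for all }i.
\end{equation}
The condition $wc\in E_u^\perp$ does not involve $\lambda$. This will let us move $\lambda$ while $u$ and $c$ stay fixed. Put
\[
I_u=\{(y,\lambda)\in\TT\times(\CC^D\setminus\{0\}):(w_i\psi_\lambda(y_i))_i\in E_u^\perp\},
\]
and let $I_u'\subseteq I_u$ be the subset where $\psi'_\lambda(y_i)=0$ for some $i$.

\begin{lemma}\label{lem:dim}
Let $u\in X^\circ$. Then $\Lambda_y$ is injective for generic $y$, and
\[
\dim I_u\leqslant m+r-n,\qquad\dim I'_u<m+r-n .
\]
\end{lemma}

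\begin{proof}
Choose a set $B$ of $n$ coordinates that are independent on $E_u$, and choose $n$ exponents in $D$. The corresponding components of $\Lambda_y$ have a determinant that is a polynomial in $y$. Setting $y_i=0$ for $i\notin B$ turns it into a nonzero multiple of $\det(y_i^k)$, with $i\in B$, which is a nonzero polynomial.

The map $I_u\to\CC^D\times E_u^\perp$ sending $(y,\lambda)$ to $(\lambda,(w_i\psi_\lambda(y_i))_i)$ has finite fibers, since $\psi_\lambda$ is not constant. Its target has dimension $m+r-n$. For each $s\in E_u^\perp$, the image of $I'_u$ meets $\CC^D\times\{s\}$ inside $\bigcup_i\Delta_{s_i/w_i}\times\{s\}$. This has dimension less than $r$ by Lemma \ref{lem:disc}.
\end{proof}

\begin{theorem}\label{thm:variety}
Let $D$ be admissible and $X$ as above. For generic $(g,u)\in\TT\times X$, if $v\in X$ satisfies $P(gv)=P(gu)$, then $gv$ is obtained from $gu$ by a permutation preserving $w$.
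\end{theorem}

\begin{proof}
By Lemma \ref{lem:dim}, $F$ is generically an immersion. Choose a smooth dense open subset $H^\circ$ of the closure of its image such that $\Omega=F^{-1}(H^\circ)$ lies in $\TT\times X^\circ$ and $\Omega\to H^\circ$ is an unramified covering.

Fix $u\in X^\circ$. Every fiber of $I_u\to\TT$ is a linear space of dimension at least $r-n\geqslant1$ with the origin removed. By Lemma \ref{lem:dim}, the fiber over a generic $y$ is not contained in $I_u'$. Consequently the following two conditions on $(g,u)\in\Omega$, where $y=gu$, define a dense constructible set:
\begin{itemize}
\item $y_i/y_j\notin Z$ for $i\neq j$;
\item $(y,\lambda)\in I_u\setminus I_u'$ for some $\lambda$.
\end{itemize}
This set contains a dense open set. Let $(g^0,u^0)$ belong to it, put $y^0=g^0u^0$, and let $\lambda^0$ be as in the second condition.

Suppose $F(g^0,v^0)=F(g^0,u^0)$. Since $\Omega\to H^\circ$ is a covering, there is a holomorphic map $v(g,u)$ near $(g^0,u^0)$ with
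\[
v(g^0,u^0)=v^0,\qquad F(g,v(g,u))=F(g,u).
\]
The images of $dF$ at $(g,u)$ and at $(g,v(g,u))$ agree, as both equal the tangent space of $H^\circ$.

Put $c_i=\psi_{\lambda^0}(y_i^0)$, so that $wc\in E_{u^0}^\perp$. Since $\psi'_{\lambda^0}(y_i^0)\neq0$, the implicit function theorem gives holomorphic functions $y_i(\lambda)$ near $\lambda^0$ with $y_i(\lambda^0)=y_i^0$ and $\psi_\lambda(y_i(\lambda))=c_i$. Set
\[
g(\lambda)=y(\lambda)/u^0,\qquad z(\lambda)=g(\lambda)\,v(g(\lambda),u^0).
\]
Then $P(z(\lambda))=P(y(\lambda))$. By \eqref{eq:conormal}, the form $\omega_{\lambda,c}$ vanishes on the image of $dF$ at $(g(\lambda),u^0)$. It therefore vanishes on the image at $(g(\lambda),v(g(\lambda),u^0))$. A second application of \eqref{eq:conormal} gives $\psi_\lambda(z_i(\lambda))=c_i$ for all $i$. Now apply Lemma \ref{lem:rigid} and evaluate at $\lambda^0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $J={[m]}$]
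Let $X$ be the column space of $A$. An index $i$ is a coloop exactly when $\kappa_i=0$ for all $\kappa\in X^\perp$, that is, when $X$ contains the $i$-th standard basis vector $\mathbf e_i$. Hence $G$ preserves $gX$ for every $g\in\TT$.

For a permutation $\sigma$, the condition $(g_{\sigma(j)}u_{\sigma(j)})_j\in gX$ is closed in $(g,u)$. Suppose it holds on all of $\TT\times X$. Then for every $\kappa\in X^\perp$,
\[
\sum_j\kappa_ju_{\sigma(j)}\frac{g_{\sigma(j)}}{g_j}=0
\]
identically. If $\sigma(i)\neq i$, the Laurent monomial $g_{\sigma(i)}/g_i$ occurs only in the term $j=i$. Since $u_{\sigma(i)}$ is not identically zero on $X$, we get $\kappa_i=0$. So $\sigma$ moves only coloops.

By Theorem \ref{thm:variety}, the fiber of $P|_{gX}$ through $gu$ is therefore $G\cdot gu$ for generic $(g,u)$. It has $|G|$ points because the coordinates of $gu$ are distinct.
\end{proof}

\subsection{It suffices to rescale the rows in $J$}\label{sec:fewer}

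The next lemma treats two families at once. The second will be needed in Section \ref{sec:random}.

\begin{lemma}\label{lem:deform}
Let $|D|\geqslant n+1$, and let the linear forms $\ell_i$, $i\in J$, have rank $n$. For $\theta\in(\CC^\times)^J$ consider one of the families
\[
h_\theta(x)=\sum_{i\in J}w_i\gamma(\theta_i\ell_i(x))\qquad\text{or}\qquad h_\theta(x)=\sum_{i\in J}\theta_i\gamma(\ell_i(x)).
\]
Let $R:\CC\times\CC^n\to\CC^D$ be a polynomial map with $R(0,x)=0$. If $h_\theta$ has degree $N$ for generic $\theta$, then $h_\theta+R(\eps,\cdot)$ has degree at most $N$ for generic $(\theta,\eps)$.
\end{lemma}

\begin{proof}
Write $\Phi(\theta,\eps,x)=h_\theta(x)+R(\eps,x)$ and $\widehat\Phi=(\theta,\eps,\Phi)$. Let $D_0$ consist of the $n$ smallest exponents, and let $k_1=\max D$, so $k_1\notin D_0$. Let $\delta(\theta,\eps,x)$ be the Jacobian determinant of $(\Phi_k)_{k\in D_0}$ with respect to $x$. Setting $\theta_i=0$ outside a basis, as in Lemma \ref{lem:dim}, shows that $\delta(\theta,0,x)$ is a nonzero polynomial. So $\widehat\Phi$ restricts to an unramified covering $\Omega=\widehat\Phi^{-1}(H^\circ)\to H^\circ$ with $\Omega$ dense and open. Let $N'$ be its number of sheets. We must show $N'\leqslant N$.

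Where $\delta\neq0$, there is a unique $\lambda=\lambda(\theta,\eps,x)$ supported on $D_0\cup\{k_1\}$ with $\lambda_{k_1}=1$ and $\langle\lambda,\partial\Phi/\partial x_j\rangle=0$ for all $j$. It depends continuously on the point.

Let $(\theta,\eps,x)\in\Omega$ satisfy $\delta\neq0$, and let $(\theta,\eps,x')$ have the same image. The differentials of $\widehat\Phi$ at these two points have the same image. Hence
\[
\frac{\partial\Phi}{\partial\theta_i}(\theta,\eps,x')-\frac{\partial\Phi}{\partial\theta_i}(\theta,\eps,x)
\]
is a linear combination of the vectors $\partial\Phi/\partial x_j$ at $(\theta,\eps,x)$. Pairing with $\lambda$ gives, for the two families respectively,
\[
\psi_\lambda(\theta_i\ell_i(x'))=\psi_\lambda(\theta_i\ell_i(x))\qquad\text{or}\qquad\langle\lambda,\gamma(\ell_i(x'))\rangle=\langle\lambda,\gamma(\ell_i(x))\rangle .
\]
This is an equation of degree $k_1$ for $\ell_i(x')$. Its coefficients are continuous in $(\theta,\eps,x)$, and its leading coefficient is $\theta_i^{k_1}$ or $1/k_1$. The forms $\ell_i$ have rank $n$. So $x'$ stays bounded when $(\theta,\eps,x)$ converges to a point at which $\delta\neq0$.

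Choose $(\theta^0,x^0)$ generic, so that the fiber of $h_{\theta^0}$ through $x^0$ has $N$ points and $\delta(\theta^0,0,\cdot)$ vanishes at none of them. Take a sequence in $\Omega$ converging to $(\theta^0,0,x^0)$. The fibers through its terms give $N'$ bounded sequences. After passing to a subsequence, each converges to one of the $N$ points of the limit fiber. Near each of those points $\widehat\Phi$ is injective, because $\delta\neq0$ there. So the $N'$ limits are distinct, and $N'\leqslant N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The case already proved, applied to $A_J$, shows that the first family in Lemma \ref{lem:deform} has generic degree $|G|$. Take
\[
R(\eps,x)=\sum_{i\notin J}w_i\gamma(\eps\ell_i(x)).
\]
For $\eps\neq0$ we have $h_\theta(x)+R(\eps,x)=f_{gA}(\eps x)$, where $g\in\TT_J$ has $g_i=\theta_i/\eps$ for $i\in J$. So $f_{gA}$ has degree at most $|G|$ for generic $g\in\TT_J$.

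On the other hand, $G$ preserves both $P$ and the column space of $gA$. The coloop rows are linearly independent, so the orbit $G\cdot gA\xi$ has $|G|$ points for generic $\xi$. It therefore accounts for the whole fiber.
\end{proof}

\section{Random matrices with an arbitrary distribution}\label{sec:random}

When the rows are drawn from a discrete distribution, their multiplicities act as weights. This is why Corollary \ref{cor:msw} is useful for the unweighted problem. Throughout this section $D$ is admissible.

\begin{proposition}\label{prop:weights}
Let $\ell_1,\dots,\ell_n$ be independent linear forms, and let $Q:\CC^n\to\CC^D$ be any polynomial map. Then $Q(x)+\sum_{i=1}^n\theta_i\gamma(\ell_i(x))$ has degree one for generic $\theta\in\CC^n$.
\end{proposition}

\begin{proof}
By Corollary \ref{cor:msw}, the map $\sum_i\theta_i\gamma(\ell_i(x))$ has degree one when the $\theta_i$ are positive and distinct. Such $\theta$ are Zariski dense, so the generic degree is one. Apply Lemma \ref{lem:deform} with $R=\eps Q$, and divide by $\eps$.
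\end{proof}

We also need an estimate of polynomial Littlewood--Offord type; compare \cite{CTV}. We include a proof because no assumption is made on the distribution.

\begin{lemma}\label{lem:anti}
Let $V_1,V_2,\dots$ be independent random vectors with common law $\pi$ in a finite-dimensional complex vector space. Let $\cE$ be the smallest complex affine subspace of full measure, and let $\varphi$ be a nonzero polynomial function on $\cE$. Then there is a constant $C$ such that for all $m\geqslant1$
\[
\Pr\Bigl(\varphi\bigl(\tfrac1m(V_1+\dots+V_m)\bigr)=0\Bigr)\leqslant C/\sqrt m .
\]
\end{lemma}

\begin{proof}
Let $q=\dim\cE$. The case $q=0$ is trivial, so assume $q\geqslant1$.
\begin{itemize}
\item \emph{We may assume that $\pi$ has atoms $b_0,\dots,b_q$ forming an affine basis of $\cE$.}

Put $N_{-1}=\varnothing$. For $j=0,\dots,q$, let $\mathcal Y_j$ be the family of irreducible $j$-dimensional subvarieties $Y\subseteq\cE$ with $\pi(Y\setminus N_{j-1})>0$, and let $N_j$ be the union of $N_{j-1}$ and these varieties. By induction, every subvariety of dimension less than $j$ lies in $N_{j-1}$ up to a null set. So the sets $Y\setminus N_{j-1}$, $Y\in\mathcal Y_j$, are disjoint up to null sets, and $\mathcal Y_j$ is countable. Also $N_q$ has full measure. Restricting $\pi$ to these sets writes it as a countable mixture $\sum_Y\alpha_Y\pi_Y$, where $\alpha_Y>0$ and $\pi_Y$ is a probability measure on $Y$ that vanishes on proper subvarieties.

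Sample $V_i$ by first choosing $Y_i$ with probabilities $\alpha_Y$ and then using $\pi_{Y_i}$. Condition on $Y_1,\dots,Y_m$. By Fubini's theorem, a polynomial in $(V_1,\dots,V_m)$ either vanishes on all of $Y_1\times\dots\times Y_m$ or is almost surely nonzero. Hence the probability in the lemma does not decrease if each $\pi_Y$ is replaced by any other probability measure on $Y$. The union of the varieties $Y$ has full measure, so it contains an affine basis $b_0,\dots,b_q$ of $\cE$. Choose the replacements, independently of $m$, so that these points are atoms.

\item \emph{The estimate holds in that case.}

Choose $q$ disjoint blocks of $\lfloor m/q\rfloor$ indices. Let $K_j$ be the set of indices $i$ in block $j$ with $V_i\in\{b_0,b_j\}$. Condition on the sets $K_j$ and on all $V_i$ with $i\notin\bigcup_jK_j$. Then
\[
\frac1m\sum_iV_i=b+\frac1m\sum_{j=1}^qB_j(b_j-b_0),
\]
where $b\in\cE$ is fixed. The $B_j$ are independent binomial variables with $|K_j|$ trials, and their success probabilities lie in $(0,1)$ and do not depend on $m$. Thus $\varphi$ becomes a nonzero polynomial in $B_1,\dots,B_q$ of degree at most $\deg\varphi$. Induction on the number of variables, as in the Schwartz--Zippel lemma, bounds the conditional probability that it vanishes by
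\[
\deg\varphi\sum_j\max_t\Pr(B_j=t)\leqslant C'\sum_j(1+|K_j|)^{-1/2}.
\]
Finally, $|K_j|$ is binomial with $\lfloor m/q\rfloor$ trials and success probability $\beta_j=\pi(\{b_0,b_j\})>0$. Hence $\mathbb E\,(1+|K_j|)^{-1}\leqslant q/(m\beta_j)$, and Jensen's inequality completes the proof.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Let $\mathcal P$ be the vector space of tuples $(h_k)_{k\in D}$, where $h_k\in\CC[x]$ is a form of degree $k$. For a row $a$ put $\nu(a)=\gamma(a\cdot x)\in\mathcal P$. If $A$ has rows $a_1,\dots,a_m$, then $f_A=\sum_i\nu(a_i)$. Let $\cB\subseteq\mathcal P$ be the set of tuples that do not define a map of degree one. It is constructible and stable under multiplication by $\CC^\times$.

Let $\cE$ and $W$ be the affine hull and the linear span of $\nu(\operatorname{supp}\mu)$. The support of $\mu$ contains a basis of $\CC^n$. Applying Proposition \ref{prop:weights} to this basis shows that every $Q\in W$ is a limit of points of $W\setminus\cB$. Hence the constructible set $\cB\cap W$ is not Zariski dense in $W$. Since $\CC^\times\cE$ is dense in $W$, the set $\cB\cap\cE$ is not Zariski dense in $\cE$ either.

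Choose a nonzero polynomial $\varphi$ on $\cE$ that vanishes on $\cB\cap\cE$. Almost surely $f_A/m\in\cE$, and then $f_A\in\cB$ implies $\varphi(f_A/m)=0$. As $\nu$ is continuous, $\cE$ is the smallest affine subspace containing $\nu(a_1)$ almost surely. Lemma \ref{lem:anti} with $V_i=\nu(a_i)$ gives the result.
\end{proof}

\section{The monodromy group of the square system}\label{sec:square}

We now prove Theorem \ref{thm:galois}. The case $n=1$ is trivial, so let $n\geqslant2$. Here $D=[n]$, $r=n$, $w=\mathbf 1$ and $Z=\{1\}$. Let $X$ be the column space of $A$, and let $F$ be as in \eqref{eq:F}. The argument of Theorem \ref{thm:variety} will be applied to the branch locus of $F$ in place of its image.

Suppose $g$ is the $0/1$ indicator vector of a set of $n$ independent rows. By Newton's identities, the forms $p_1(gAx),\dots,p_n(gAx)$ then vanish together only at $0$. So their resultant is nonzero on a dense open set $\TT^\circ\subseteq\TT$. We restrict $F$ to $\TT^\circ\times X$. By homogeneity and B\'ezout's theorem, $F$ is then finite, and every fiber has $n!$ points counted with multiplicity. This is the count of \cite{TPC,LLTZ23}.

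Let $\delta(g,u)$ be the Jacobian determinant of $u\mapsto P(gu)$ on $X$. Let $\cC=\{\delta=0\}\subset\TT^\circ\times X$ and $\cH=F(\cC)$. Both are hypersurfaces, of dimension $m+n-1$.

\begin{lemma}\label{lem:fold}
At a generic point $(g,u)$ of any component of $\cC$, with $y=gu$, the following hold.
\begin{enumerate}
\item $u\in X^\circ$, and $\Lambda_y$ has corank one.
\item If $(y,\lambda)\in I_u$, then $\psi'_\lambda(y_i)\neq0$ for all $i$.
\item In suitable local analytic coordinates, $F$ is $(t_1,t_2,\dots)\mapsto(t_1^2,t_2,\dots)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a component of $\cC$ lay in $\{u_i=0\}$, then $u_i$ would divide the polynomial $\delta$. Let $g$ be the indicator vector of a basis $B$ containing $i$. Then $\delta$ is a nonzero multiple of the Vandermonde determinant of the independent coordinates $u_j$, $j\in B$. This is not divisible by $u_i$. So $u\in X^\circ$ generically.

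By Lemma \ref{lem:dim}, the triples $(g,u,\lambda)$ with $(gu,\lambda)\in I_u$ form a set of dimension at most $m+n$. Those with $(gu,\lambda)\in I_u'$ form a set of dimension less than $m+n$. By \eqref{eq:pair}, the fiber of the first set over a point of $\cC$ has dimension equal to the corank of $\Lambda_y$. The second set is stable under scaling $\lambda$. So the points of $\cC$ where (1) or (2) fails form a set of dimension at most $m+n-2$.

At a point satisfying (1) and (2), let $\eta$ span $\ker\Lambda_y$ and let $(y,\lambda)\in I_u$. The adjugate of a matrix of corank one is a nonzero multiple of the product of its right and left kernel vectors. By Jacobi's formula and \eqref{eq:pair}, $g_i\,\partial\delta/\partial g_i$ is therefore a nonzero multiple of $y_i\psi'_\lambda(y_i)\eta_i$. This is nonzero for some $i$, so $\delta$ vanishes to order one along the component. At a generic point of a component of its ramification divisor, a finite morphism of smooth complex varieties has the local form $(t_1^j,t_2,\dots)$, and its Jacobian vanishes to order $j-1$. Thus $j=2$.
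\end{proof}

The hypothesis on coloops enters through the next lemma.

\begin{lemma}\label{lem:distinct}
If $A$ has at most one coloop, then the coordinates of $u\kappa$ are pairwise distinct for generic $(u,\kappa)\in X\times X^\perp$.
\end{lemma}

\begin{proof}
Suppose $u_i\kappa_i=u_j\kappa_j$ identically, with $i\neq j$. One of the two indices, say $i$, is not a coloop. Choosing $\kappa$ with $\kappa_i\neq0$ shows that $u_i=au_j$ on $X$ for a constant $a$. Then $\mathbf e_i-a\mathbf e_j\in X^\perp$, and this choice of $\kappa$ gives $u_i=-au_j$ on $X$. So row $i$ is zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:galois}]
Choose a closed set $\cH'\subset\cH$ of dimension at most $m+n-2$ such that $\cH\setminus\cH'$ is smooth and all points of $\cC$ above it satisfy the conclusions of Lemma \ref{lem:fold}. At these points $\cC\to\cH$ is a local biholomorphism, and the image of $dF$ is the tangent hyperplane of $\cH$.

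We claim that only one point of $\cC$ lies over each point of $\cH\setminus\cH'$. Suppose that $(g^0,u^0)\neq(g^0,v^0)$ are two. Then there is a holomorphic map $(g,u)\mapsto(g,v(g,u))$ between neighborhoods of these points in $\cC$, with $F(g,v(g,u))=F(g,u)$ and $v(g,u)\neq u$ throughout.

Put $y^0=g^0u^0$ and choose $\lambda^0$ with $(y^0,\lambda^0)\in I_{u^0}$. Since $E_u^\perp=uX^\perp$, we have $\psi_{\lambda^0}(y_i^0)=u_i^0\kappa_i^0$ for some $\kappa^0\in X^\perp$. By Lemma \ref{lem:fold}(2), the equations
\[
\psi_\lambda(y_i)=u_i\kappa_i\qquad(i\in[m])
\]
define $y$ near $y^0$ as a holomorphic function of $(\lambda,u,\kappa)\in\CC^D\times X\times X^\perp$ near $(\lambda^0,u^0,\kappa^0)$. By \eqref{eq:pair}, the point $(g,u)$ with $g=y/u$ lies on $\cC$.

By Lemma \ref{lem:distinct}, we can fix $(u,\kappa)$ close to $(u^0,\kappa^0)$ so that the numbers $c_i=u_i\kappa_i$ are distinct. Let $\lambda$ vary, and put $z=g\,v(g,u)$. The images of $dF$ at $(g,u)$ and $(g,v(g,u))$ agree, so \eqref{eq:conormal} gives $\psi_\lambda(z_i)=c_i$. Also $P(z)=P(y)$, and the $y_i$ are distinct because the $c_i$ are. Lemma \ref{lem:rigid} gives $z_i=y_{\sigma(i)}$ for a permutation $\sigma$. Then $c_i=c_{\sigma(i)}$, so $\sigma$ is the identity and $v(g,u)=u$. This contradiction proves the claim.

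Thus a fiber over $\cH\setminus\cH'$ consists of one double point and $n!-2$ simple points. Fix a generic $g$. The slice $\cH_g\subset\CC^n$ is the branch hypersurface of $f_{gA}$, and $\cH'_g$ has codimension at least two in $\CC^n$. Since $\CC^n$ is simply connected, $\pi_1(\CC^n\setminus\cH_g)$ is generated by conjugates of small loops around generic points of the components of $\cH_g$. Each such loop fixes at least $n!-2$ sheets. So the monodromy group is generated by transpositions. It is transitive because the source is irreducible, and hence it equals $\Sigma_{n!}$.

The monodromy group is the Galois group of the normal closure of $\CC(x)$ over the field $K=\CC(p_1(gAx),\dots,p_n(gAx))$; see \cite[Section I]{Harris}. A point stabilizer in $\Sigma_{n!}$ is a maximal subgroup, so there is no field strictly between $K$ and $\CC(x)$. Finally, $\CC[x]$ is integral over the polynomial ring $\CC[p_1(gAx),\dots,p_n(gAx)]$, which is integrally closed. A polynomial $h$ outside this ring is therefore outside $K$, and $K(h)=\CC(x)$.
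\end{proof}

\begin{remark}
The proof shows that the forms have no common nonzero root, and that the fibers have at least $n!-1$ points outside a set of codimension two. These conditions are constructible in the matrix. So the conclusion of Theorem \ref{thm:galois} also holds for a generic $m\times n$ matrix with $m>n$. For $n\geqslant3$ it follows that the solutions of $Q_n$ cannot be expressed by radicals in its right-hand sides.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[Rescaling cannot be omitted]
Let $Ax=(x,2x,-3x)$. Then $p_1(Ax)=0$, $p_2(Ax)=14x^2$ and $p_3(Ax)=-18x^3$. The matrix has no coloop and no vanishing minor, and the unordered data determine $\xi$. Still, $Q_2$ has the two solutions $\pm\xi$.
\end{example}

\begin{example}[The number of rescaled rows]
Let $\zeta$ be a primitive $N$-th root of unity with $N>\max D$. Let $A$ have the rows $\zeta^jx_i$ for $i\in[n]$ and $j\in[N]$, and let $w=\mathbf 1$. Then $A$ has no coloop and $f_A=0$. If fewer than $n$ rows are rescaled, the resulting map is independent of some $x_i$. So the bound $2n$ in Remark \ref{rem:main} is optimal up to a factor of two.
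\end{example}

\begin{example}[Exponents and weights]
If $\gcd D>1$, then $f_A(\zeta x)=f_A(x)$ for a root of unity $\zeta\neq1$. If $D=[n]$ and $n\geqslant2$, Theorem \ref{thm:galois} gives degree $n!>1$. If all exponents are odd, then $\gamma(x_1)-\gamma(x_2)$ is invariant under $(x_1,x_2)\mapsto(-x_2,-x_1)$. So neither part of admissibility, nor the positivity of $w$, can be dropped from Theorem \ref{thm:main}.
\end{example}

\begin{example}[The rate in Theorem \ref{thm:random}]
Let $n=2$, let $\mu$ be uniform on $\{(1,0),(0,1)\}$, and let $m$ be even. With probability $\binom m{m/2}2^{-m}\sim\sqrt{2/(\pi m)}$ the two rows occur equally often. In that case $f_A$ is symmetric in $x_1,x_2$ and is not birational onto its image.
\end{example}

\section{Conclusion}

Recovery from $n+1$ power sums requires neither a generic matrix nor consecutive exponents. After a generic rescaling of at most $2n$ rows, the only ambiguity left by coprime exponents is the permutation of coloops. The same method proves the weighted conjecture of \cite{MSW}, covers independent rows with any spanning distribution, and determines the monodromy group of the square system.

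As in \cite{LLTZ24}, the signal is generic and the data are exact. Our proof of Theorem \ref{thm:random} gives no useful control of the constant $C$ as $n$ grows. We do not know whether a number of rows polynomial in $n$ suffices for random sign matrices.

\end{document}
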